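\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vi}{VI}
\DeclareMathOperator{\pr}{Pr}

\begin{document}
\title{\bf\Large Projected Dynamical Systems\\ Governed by Pseudomonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Maximal monotone operators on a Hilbert space generate nonexpansive flows. We prove a counterpart of this theorem for pseudomonotone variational inequalities, without Lipschitz continuity, weak continuity or compactness. First, we show that the projected dynamical system of a bounded demicontinuous quasimonotone operator, possibly set-valued, has a trajectory from every point. Second, for pseudomonotone operators we bound the Fr\'echet distance between a whole trajectory and a whole run of the gradient projection method. The bound involves only the initial distance and the squared steps, and it is attained. Third, we deduce that the flow is nonexpansive up to a change of time, and that its trajectories are unique when the operator is single-valued. For single-valued operators on the whole space, this nonexpansiveness is equivalent to pseudomonotonicity. Finally, we show that the gradient projection method with square-summable stepsizes always converges if and only if the flow does.
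\end{quote}

\section{Introduction}

To a variational inequality (VI) with constraint set $K$ and operator $F$ one attaches the projected dynamical system
\begin{equation}\label{PDS}
-\dot u(t)\in F(u(t))+N_K(u(t)),
\end{equation}
where $N_K$ is the normal cone (see e.g.\ \cite{DN,Henry}). Its rest points are the solutions of the VI, and its Euler scheme is the gradient projection method (GPM).

For monotone operators, \eqref{PDS} is covered by the theory of K\=omura \cite{Komura}, Kato \cite{Kato} and Crandall and Liggett \cite{CL}; see \cite{Brezis}. Trajectories exist and are unique without any Lipschitz condition, the flow is nonexpansive, and this property characterizes monotonicity. For pseudomonotone operators, in the sense of Karamardian, we know of no such theory. Existence for \eqref{PDS} in Hilbert space is obtained from Lipschitz continuity \cite{CJ}, as it is for the other dynamical systems proposed for pseudomonotone VIs \cite{BCV,HSV}. Continuity alone cannot replace this assumption. It does not give uniqueness on the line, and in infinite dimension it does not give existence \cite{Godunov}.

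Kha and Khanh \cite{KK} showed that the discrete method needs much less. If $F$ is bounded and strongly pseudomonotone and the VI is solvable, then the GPM with non-summable diminishing stepsizes converges, even for discontinuous $F$. Their theorem suggests a question: does this method follow a well-defined flow, and what takes the place of nonexpansiveness when $F$ is only pseudomonotone?

We answer this question in an arbitrary Hilbert space. Let $F$ be bounded, demicontinuous and pseudomonotone. Let $d$ denote the Fr\'echet distance, that is, the uniform distance between two curves after the best changes of time. We prove that \eqref{PDS} has exactly one trajectory from each point, and that
\[
d(u,v)=\|u(0)-v(0)\|
\]
for any two trajectories on $[0,\infty)$ (Theorem~\ref{generation}). When $K=H$, this identity holds only for pseudomonotone operators (Theorem~\ref{converse}). The polygon $X$ through the iterates $x_k$ of the GPM with non-summable stepsizes $\lambda_k$ satisfies
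\[
d(u,X)^2\le\|u(0)-x_1\|^2+\sum_{k=1}^\infty\lambda_k^2\|F(x_k)\|^2
\]
(Theorem~\ref{comparison}). No modulus of continuity and no time horizon enter this bound. We work with set-valued operators, so that the discontinuous operators of \cite{KK} are included. Boundedness can be removed by a change of time.

The proofs apply the one-step inequality of \cite{KK} with a second moving point in place of the solution. Monotonicity says that two points do not separate when both follow $-F$. Pseudomonotonicity implies that \emph{at least one} of them can follow $-F$, while the other waits, without increasing their distance. We therefore move the two points in turn. The main difficulty is to show, without compactness, that neither has to wait forever.

Section 2 contains the preliminaries. Trajectories are constructed in Section 3 and compared with the GPM in Section 4. Section 5 gives the generation theorem and its converse, and Section 6 treats the choice of stepsizes. Examples and related works are discussed in Section 7, and Section 8 lists some open questions.

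\section{Preliminaries}

Let $H$ be a real Hilbert space and let $K\subset H$ be non-empty, closed and convex. We write $\pr_K$ for the projection onto $K$, $B(c,r)$ for an open ball, and
\[
N_K(x)=\{n\in H:\ip{n}{z-x}\le0\ \ \forall z\in K\}.
\]
For $F\colon K\rightrightarrows H$, a point $x\in K$ \emph{solves} $\vi(K,F)$ if some $f\in F(x)$ satisfies $\ip{f}{z-x}\ge0$ for all $z\in K$. The set of solutions is denoted by $S$ and may be empty. A point $x\in K$ is a \emph{Minty solution} if $\ip{g}{z-x}\ge0$ for all $z\in K$ and $g\in F(z)$.

\begin{Definition}
The operator $F$ is \emph{regular} if
\begin{enumerate}
\item[(a)] its values are non-empty, closed and convex;
\item[(b)] there is $M>0$ such that $\|f\|\le M$ for all $x\in K$ and $f\in F(x)$;
\item[(c)] $f\in F(x)$ whenever $x_j\to x$ in norm, $f_j\in F(x_j)$ and $f_j\rightharpoonup f$ weakly.
\end{enumerate}
\end{Definition}

A single-valued operator is regular if and only if it is bounded and demicontinuous, that is, continuous from the norm topology to the weak topology.

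\begin{Definition}(see \cite{KS})
The operator $F$ is called quasimonotone, pseudomonotone, or strongly pseudomonotone with modulus $\gamma>0$ if, respectively,
\begin{enumerate}
\item[(a)] $\ip{f}{y-x}>0\implies\ip{g}{y-x}\ge0$,
\item[(b)] $\ip{f}{y-x}\ge0\implies\ip{g}{y-x}\ge0$,
\item[(c)] $\ip{f}{y-x}\ge0\implies\ip{g}{y-x}\ge\gamma\|y-x\|^2$,
\end{enumerate}
for all $x,y\in K$, $f\in F(x)$ and $g\in F(y)$.
\end{Definition}

Every pseudomonotone operator has the following property, which will turn out to be the exact condition for our results:
\begin{equation}\tag{P}\label{P}
\text{$F$ is quasimonotone and every point of $S$ is a Minty solution.}
\end{equation}

\begin{Remark}\label{scope}
\begin{enumerate}
\item If $K=H$ and $F$ is regular and single-valued, then \eqref{P} is equivalent to pseudomonotonicity. Indeed, assume \eqref{P} and let $\ip{F(x)}{y-x}\ge0$. If $F(x)=0$, then $x$ is a Minty solution. Otherwise apply quasimonotonicity to $x$ and $y+tF(x)$, and let $t\downarrow0$. In both cases $\ip{F(y)}{y-x}\ge0$.

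\item A bounded, possibly discontinuous, operator $F\colon K\to H$ is a selection of the regular operator
\[
\widetilde F(x)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,F(K\cap B(x,\delta)).
\]
If $F$ is quasimonotone, so is $\widetilde F$. Indeed, let $f\in\widetilde F(x)$ and $g\in\widetilde F(y)$, and suppose that $\ip{f}{y-x}$ and $\ip{g}{x-y}$ exceed some $\varepsilon>0$. Then so do $\ip{F(x')}{y-x}$ and $\ip{F(y')}{x-y}$ for points $x',y'$ arbitrarily close to $x,y$, which contradicts the quasimonotonicity of $F$.

If $F$ is strongly pseudomonotone and has a solution $x^*$, as in \cite[Theorem 4.5]{KK}, then $\ip{g}{y-x^*}\ge\gamma\|y-x^*\|^2$ for all $g\in\widetilde F(y)$. Hence $x^*$ is the only solution for $\widetilde F$, and $\widetilde F$ satisfies \eqref{P}.
\end{enumerate}
\end{Remark}

\begin{Lemma}\label{descent}
Let $F$ be regular and $c\in K\setminus S$. There are $z\in K$ and $\delta,\kappa>0$ such that
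\[
\ip{f}{q-z}\ge\kappa,\quad\forall q\in K\cap B(c,\delta),\ \forall f\in F(q).
\]
\end{Lemma}

\begin{proof}
The weakly open sets $\{f:\ip{f}{c-z}>0\}$, $z\in K$, cover the weakly compact set $F(c)$. Let $z_1,\dots,z_n$ give a finite subcover. The compact convex set $\{(\ip{f}{c-z_i})_{i\le n}:f\in F(c)\}$ is disjoint from $-\R^n_+$. Strict separation gives a convex combination $z$ of the $z_i$ and $\kappa>0$ with $\ip{f}{c-z}\ge2\kappa$ for all $f\in F(c)$. If no $\delta$ worked, there would be $q_j\to c$ and $f_j\in F(q_j)$ with $\ip{f_j}{q_j-z}<\kappa$. A weak cluster point of $\{f_j\}$ lies in $F(c)$ and gives a contradiction.
\end{proof}

A \emph{trajectory} is a locally absolutely continuous curve $u\colon[0,\infty)\to K$ satisfying \eqref{PDS} almost everywhere. Trajectories on a bounded interval are defined in the same way. Let $F$ be regular. At almost every $t>0$ we can write $-\dot u(t)=f(t)+n(t)$ with $f(t)\in F(u(t))$ and $n(t)\in N_K(u(t))$. For any $n\in N_K(u(t))$, the function $s\mapsto\ip{n}{u(s)}$ is maximal at $s=t$, so
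\begin{equation}\label{orth}
\dot u(t)\perp N_K(u(t)).
\end{equation}
Hence $\|\dot u(t)\|^2=-\ip{f(t)}{\dot u(t)}$, and $u$ is $M$-Lipschitz. At the same times $t$,
\begin{equation}\label{cont}
\frac{d}{dt}\|u(t)-z\|^2\le2\ip{f(t)}{z-u(t)},\quad\forall z\in K.
\end{equation}
In particular, a trajectory that reaches a Minty solution stays there.

\begin{Algorithm}{\it(Gradient projection method)}\label{GPM}
\begin{quote}
{\bf Data.} A point $x_1\in K$ and stepsizes $\lambda_k>0$ with $\sum_k\lambda_k=\infty$.

{\bf Step $k\ge1$.} Take $f_k\in F(x_k)$ and put $x_{k+1}=\pr_K(x_k-\lambda_kf_k)$.
\end{quote}
\end{Algorithm}

We call $\{x_k\}$ a \emph{run} and put
\[
\eta_k=\sum_{j\ge k}\lambda_j^2\|f_j\|^2.
\]
The \emph{polygon} $X\colon[0,\infty)\to K$ of the run takes the value $x_k$ at the node $\sum_{j<k}\lambda_j$ and is affine between nodes. Since $\pr_K$ is nonexpansive, $X$ is $M$-Lipschitz and
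\begin{equation}\label{disc}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\lambda_k\ip{f_k}{z-x_k}+\lambda_k^2\|f_k\|^2,\quad\forall z\in K.
\end{equation}
A run \emph{stops at solutions} if $x_k\in S$ implies $x_{k+1}=x_k$. This is automatic for single-valued $F$, and it can always be arranged by the choice of $f_k$.

\begin{Definition}
The \emph{Fr\'echet distance} of Lipschitz curves $u,v\colon[0,\infty)\to H$ is
\[
d(u,v)=\inf_{\alpha,\beta}\ \sup_{t\ge0}\|u(\alpha(t))-v(\beta(t))\|\in[0,\infty],
\]
where $\alpha$ and $\beta$ range over the continuous non-decreasing maps of $[0,\infty)$ onto itself. We call $(\alpha,\beta)$ a \emph{matching}.
\end{Definition}

Adding $\varepsilon(1-e^{-t})$ to $\alpha$ and $\beta$ shows that homeomorphisms give the same infimum. Hence $d$ satisfies the triangle inequality. Also $d(u,v)\ge\|u(0)-v(0)\|$.

\begin{Lemma}\label{match}
Let $v,w$ be $M$-Lipschitz curves, let $v(\sigma)\ne v(0)$, and put $\tau=\|v(\sigma)-v(0)\|/(2M)$. If $d(v,w)<\varepsilon\le M\tau/2$, then every point of $w([0,\tau])$ is within $\varepsilon$ of $v([0,\sigma])$.
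\end{Lemma}

\begin{proof}
Take a matching along which the distance is less than $\varepsilon$. It matches $v(\sigma)$ with some $w(t')$, and $\|w(t')-w(0)\|>2M\tau-2\varepsilon\ge M\tau$. Thus $t'>\tau$, so every time in $[0,\tau]$ is matched with a time in $[0,\sigma]$.
\end{proof}

\section{Existence of trajectories for quasimonotone VIs}

We begin with a standard closure argument (compare \cite{AC}).

\begin{Lemma}\label{closure}
Let $F$ be regular. Let $Y^j$ be trajectories, or polygons whose largest stepsizes tend to $0$. If $Y^j\to u$ uniformly on $[0,\tau]$, then $u$ is a trajectory on $[0,\tau]$.
\end{Lemma}

\begin{proof}
The curve $u$ is $M$-Lipschitz, and $\dot Y^j\rightharpoonup\dot u$ in $L^2(0,\tau;H)$. By Mazur's lemma, suitable convex combinations of the tails of $\{\dot Y^j\}$ converge to $\dot u$ almost everywhere. Thus, for almost every $t$,
\[
\ip{-\dot u(t)}{e}\le\limsup_j\ip{-\dot Y^j(t)}{e},\quad\forall e\in H.
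\]
For almost every $t$ we also have $-\dot Y^j(t)=f^j+n^j$ with $f^j\in F(p^j)$, $n^j\in N_K(q^j)$, $\|n^j\|\le2M$ and $p^j,q^j\to u(t)$. For a polygon, $p^j$ and $q^j$ are the ends of the current edge.

Fix $e$ and pass to a subsequence which realizes the upper limit and along which $f^j$ and $n^j$ converge weakly. The limits lie in $F(u(t))$ and $N_K(u(t))$. So no $e$ strictly separates $-\dot u(t)$ from $F(u(t))+N_K(u(t))$. This set is convex, and it is closed because $F(u(t))$ is weakly compact. It therefore contains $-\dot u(t)$.
\end{proof}

In infinite dimension, Euler polygons need not have a convergent subsequence. We show that quasimonotonicity provides one.

\begin{Theorem}\label{existence}
Let $F$ be regular and quasimonotone. Then every $c\in K$ is the initial point of a trajectory.
\end{Theorem}

\begin{proof}
It suffices to find, from every $c$, a trajectory on some interval $[0,\tau]$. Indeed, Zorn's lemma then gives a maximal one. If its interval were bounded, it would extend to the endpoint, being $M$-Lipschitz, and then beyond.

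If $c\in S$, the constant curve is a trajectory. Otherwise take $z,\delta,\kappa$ from Lemma~\ref{descent} and put $\sigma=\delta/(2M)$. Let $X^n$ be the polygon of a run from $c$ with constant stepsize $\sigma/n$. It stays in $B(c,\delta)$ on $[0,\sigma]$. By \eqref{disc}, for large $n$,
\[
\|X^n(\sigma)-z\|^2\le\|c-z\|^2-2\kappa\sigma+M^2\sigma^2/n\le\|c-z\|^2-\kappa\sigma.
\]
Consequently
\begin{equation}\label{progress}
\|X^n(\sigma)-c\|\ge\frac{\kappa\sigma}{2\|c-z\|}=:2M\tau,
\end{equation}
and in particular $0<\tau<\sigma$.

Let $n'\ge n$, and denote the two runs by $\{x_k\}$ and $\{y_l\}$, with operator values $f_k$ and $g_l$. By quasimonotonicity, each pair $(k,l)$ satisfies
\[
\ip{f_k}{y_l-x_k}\le0\qquad\text{or}\qquad\ip{g_l}{x_k-y_l}\le0.
\]
Start from $(1,1)$. Increase $k$ by one if the first inequality holds, and increase $l$ by one otherwise. Stop when $k=n+1$ or $l=n'+1$. By \eqref{disc}, every pair visited satisfies
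\[
\|x_k-y_l\|^2\le nM^2(\sigma/n)^2+n'M^2(\sigma/n')^2\le\rho_n^2,\qquad\rho_n:=M\sigma\sqrt{2/n}.
\]
Take $n$ so large that \eqref{progress} holds and $\rho_n<M\tau$. If we stop with $k=n+1$, then $\|y_l-c\|>M\tau$, so the node of $y_l$ exceeds $\tau$. This is also true if we stop with $l=n'+1$. Thus all vertices of $X^{n'}$ with nodes in $[0,\tau]$ are visited.

It follows that, for every $n'\ge n$, the set $X^{n'}([0,\tau])$ lies within $\rho_n+M\sigma/n$ of the finite set $\{x_1,\dots,x_{n+1}\}$. Hence $\bigcup_nX^n([0,\tau])$ is totally bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $\{X^n\}$ converges uniformly on $[0,\tau]$, and Lemma~\ref{closure} applies.
\end{proof}

\section{Error bound for the gradient projection method}

In the last proof, \eqref{progress} forced both runs to advance, but only for a short time. On $[0,\infty)$ we need another argument. A point $p$ with $f\in F(p)$ has to wait while the other point lies in the half-space $\{y:\ip{f}{y-p}>0\}$. The next lemma shows that the other point cannot stay deep inside such half-spaces.

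\begin{Lemma}\label{escape}
Let $F$ be regular and satisfy \eqref{P}. Let $c\in K\setminus S$ and $m,R>0$. There is $r>0$ such that the set
\[
\Omega=\bigl\{y\in K:\|y-c\|\le R,\ \ip{f}{y-p}\ge m\text{ for some }p\in K\cap B(c,r),\ f\in F(p)\bigr\}
\]
contains no tail of a trajectory and no tail of a run with $\eta_1<\infty$.
\end{Lemma}

\begin{proof}
Take $z,\delta,\kappa$ from Lemma~\ref{descent}. We may enlarge $R$ so that $z$ belongs to $K_R=\{y\in K:\|y-c\|\le R\}$, and so that $\delta\le R$ and $\kappa\le MR$. Put
\[
s=\frac{\delta}{2R},\qquad\nu=\frac{\kappa}{4MR}.
\]
Choose $\theta\in(0,s)$ with $MR\theta<sm/2$, and then $r>0$ with $Mr<\frac12\min\{sm,\theta\kappa\}$. For $v\in K_R$ define
\[
z_v=z+\nu(v-z),\qquad w_v=c+\theta(z_v-c).
\]
These points lie in $K_R$, and $\|z_v-z\|\le\kappa/(2M)$, $\|w_v-c\|\le\theta R$. Moreover $w_v=(1-\mu)b+\mu v$, where $\mu=\theta\nu$ and $b$ is a point of the segment $[c,z]$ that does not depend on $v$.

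\medskip\noindent
Firstly, we prove that
\begin{equation}\label{attract}
\ip{g}{y-w_v}\ge0,\quad\forall y\in\Omega,\ \forall g\in F(y),\ \forall v\in K_R.
\end{equation}
Let $p,f$ be associated with $y\in\Omega$, and put $q=(1-s)w_v+sy\in K$. Then $\|q-c\|\le(\theta+s)R<\delta$, and
\[
\ip{f}{q-p}=s\ip{f}{y-p}+(1-s)\ip{f}{w_v-p}\ge sm-M(\theta R+r)>0.
\]
Take $f'\in F(q)$. Quasimonotonicity gives $\ip{f'}{q-p}\ge0$, so $\ip{f'}{q-c}\ge-Mr$. Lemma~\ref{descent} gives $\ip{f'}{q-z_v}\ge\kappa/2$. Therefore
\[
\ip{f'}{q-w_v}=(1-\theta)\ip{f'}{q-c}+\theta\ip{f'}{q-z_v}\ge-Mr+\theta\kappa/2>0.
\]
Both $q-w_v$ and $y-q$ are positive multiples of $y-w_v$. Hence $\ip{f'}{y-q}>0$, and a second use of quasimonotonicity gives \eqref{attract}.

\medskip\noindent
Secondly, suppose that a run with $\eta_1<\infty$ satisfies $x_k\in\Omega$ for all $k\ge k_0$. We show that it converges in norm. By \eqref{disc} and \eqref{attract},
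\[
\|x_l-w_v\|^2\le\|x_k-w_v\|^2+\eta_k,\quad\forall l\ge k\ge k_0,\ \forall v\in K_R.
\]
Since $\|y-w_v\|^2=(1-\mu)\|y-b\|^2+\mu\|y-v\|^2-\mu(1-\mu)\|b-v\|^2$, this means
\[
(1-\mu)\|x_l-b\|^2+\mu\|x_l-v\|^2\le(1-\mu)\|x_k-b\|^2+\mu\|x_k-v\|^2+\eta_k.
\]
The choice $v=b$ shows that $\|x_k-b\|$ converges. The choice $v=x_k$ gives
\[
\mu\|x_l-x_k\|^2\le(1-\mu)\bigl(\|x_k-b\|^2-\|x_l-b\|^2\bigr)+\eta_k.
\]
Thus $\{x_k\}$ is a Cauchy sequence. Let $\bar x$ be its limit.

\medskip\noindent
Finally, we reach a contradiction. If $\bar x\notin S$, then Lemma~\ref{descent} at $\bar x$ and \eqref{disc} give $z'\in K$ and $\kappa'>0$ such that, for large $k$,
\[
\|x_l-z'\|^2\le\|x_k-z'\|^2-2\kappa'\sum_{j=k}^{l-1}\lambda_j+\eta_k\to-\infty\quad(l\to\infty).
\]
So $\bar x\in S$, and $\bar x$ is a Minty solution by \eqref{P}. Choose $k\ge k_0$ with $M\|x_k-\bar x\|<m$. The pair $p,f$ associated with $x_k$ satisfies $\ip{f}{\bar x-p}>0$, which is impossible for a Minty solution.

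For a trajectory, the last two steps hold with \eqref{cont} in place of \eqref{disc}, elapsed time in place of $\sum\lambda_j$, and $0$ in place of $\eta_k$.
\end{proof}

\begin{Theorem}\label{comparison}
Let $F$ be regular and satisfy \eqref{P}; for instance, let $F$ be regular and pseudomonotone. Let $u$ be a trajectory, and let $X$ be the polygon of a run that stops at solutions. Then
\begin{equation}\label{bound}
d(u,X)^2\le\|u(0)-x_1\|^2+\sum_{k=1}^\infty\lambda_k^2\|f_k\|^2.
\end{equation}
For an arbitrary run, the inequality holds with its right-hand side doubled.
\end{Theorem}

\begin{proof}
We may assume $\eta_1<\infty$. Fix $\varepsilon>0$, choose $\varepsilon_k>0$ with $\sum_k2\lambda_k\varepsilon_k\le\varepsilon$, and define $R>0$ by $R^2=\|u(0)-x_1\|^2+\eta_1+2\varepsilon$. Call a pair $(t,k)$ \emph{admissible} if
\[
\|u(t)-x_k\|^2\le\|u(0)-x_1\|^2+\sum_{j<k}\bigl(\lambda_j^2\|f_j\|^2+2\lambda_j\varepsilon_j\bigr)+\varepsilon(1-e^{-t}).
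\]
Such a pair satisfies $\|u(t)-x_k\|^2\le R^2-\eta_k$.

We construct times $0=t_1\le t_2\le\cdots$ such that $(t_k,k)$ is admissible. Given $t_k$, let $s_k$ be the largest $s\in[t_k,t_k+1]$ such that $(t,k)$ is admissible for all $t\in[t_k,s]$. Put
\[
t_{k+1}=\inf\{t\ge s_k:\ip{f_k}{u(t)-x_k}\le\varepsilon_k\}\in[s_k,\infty].
\]
For $s_k\le t<t_{k+1}$ we have $\ip{f_k}{u(t)-x_k}>0$. By quasimonotonicity and \eqref{cont}, $\|u(t)-x_k\|$ does not increase on this interval. Hence $(t,k)$ is admissible for all finite $t\in[t_k,t_{k+1}]$. If $t_{k+1}<\infty$, then \eqref{disc} with $z=u(t_{k+1})$ shows that $(t_{k+1},k+1)$ is admissible.

Now move along the two curves in turn. At stage $k$, the first curve goes from $u(t_k)$ to $u(t_{k+1})$ while the second waits at $x_k$. Then the second goes from $x_k$ to $x_{k+1}$ while the first waits. By convexity of the norm, the distance never exceeds $R$. There are three cases.

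\medskip\noindent
{\it Case 1: all $t_k$ are finite and $t_k\to\infty$.} The motion is a matching, so $d(u,X)\le R$.

\medskip\noindent
{\it Case 2: $t_k<t_{k+1}=\infty$ for some $k$.} For all $t\ge s_k$ we have $\|u(t)-x_k\|\le R$ and $\ip{f_k}{u(t)-x_k}>\varepsilon_k$. Lemma~\ref{escape}, with $c=x_k$ and $m=\varepsilon_k$, forces $x_k\in S$. From stage $k$ on, let both curves move simultaneously instead. If the run stops at solutions, this gives $d(u,X)\le R$. In general $x_k$ is a Minty solution, so \eqref{disc} gives $\|x_l-x_k\|^2\le\eta_k$ for $l\ge k$. Then
\[
d(u,X)\le\sqrt{R^2-\eta_k}+\sqrt{\eta_k}\le\sqrt2\,R.
\]

\noindent
{\it Case 3: $t_k\to\tau<\infty$.} Put $c=u(\tau)$, so that $\|x_k-c\|\le R+M\tau$ for all $k$. We claim that $c\in S$. If not, take $r$ and $\Omega$ from Lemma~\ref{escape} with radius $R+M\tau$ and $m=\frac12\varepsilon e^{-\tau-1}$. Fix $h\in(0,\frac12)$ with $Mh<r$. By the lemma, there is $k$ with $t_k>\tau-h$ and $x_k\notin\Omega$. On $[t_k,\tau+h]$ we have $u(t)\in B(c,r)$, so almost everywhere on this interval
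\[
\frac{d}{dt}\|u(t)-x_k\|^2\le2\ip{f(t)}{x_k-u(t)}<2m\le\varepsilon e^{-t}.
\]
Thus $(t,k)$ is admissible on the whole interval, whose length is less than $1$. It follows that $t_{k+1}\ge s_k\ge\tau+h$, a contradiction.

So $c$ is a Minty solution, and $u(t)=c$ for $t\ge\tau$. The set $u([t_k,\infty))$ then has diameter at most $M(\tau-t_k)$. Every point of the polygon from $x_k$ on is within $R$ of a point of this set. Letting both curves move simultaneously from stage $k$ on, we get $d(u,X)\le R+M(\tau-t_k)$. As $k$ is arbitrary, $d(u,X)\le R$.

\medskip\noindent
Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\section{Flows generated by pseudomonotone operators}

We can now prove the main result.

\begin{Theorem}\label{generation}
Let $F$ be regular and satisfy \eqref{P}; for instance, let $F$ be regular and pseudomonotone.
\begin{itemize}
\item[(i)] A trajectory starts from every point of $K$, and any two trajectories satisfy
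\begin{equation}\label{iso}
d(u,v)=\|u(0)-v(0)\|.
\end{equation}
\item[(ii)] If $F$ is single-valued, then the trajectory $t\mapsto\Phi_t(c)$ from $c\in K$ is unique.
\item[(iii)] In that case $\Phi$ is a jointly continuous semigroup on $K$, and in norm
\[
\Phi_t(c)=\lim_{n\to\infty}\Bigl[\pr_K\circ\Bigl(I-\frac tnF\Bigr)\Bigr]^n(c).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Existence is Theorem~\ref{existence}. Let $X$ be the polygon of a run from $v(0)$ that stops at solutions and has stepsizes $h/k$. By Theorem~\ref{comparison},
\[
d(u,v)\le d(u,X)+d(X,v)\le\sqrt{\|u(0)-v(0)\|^2+\eta_1}+\sqrt{\eta_1}.
\]
Since $\eta_1\le2M^2h^2$, letting $h\downarrow0$ gives \eqref{iso}.

(ii) It suffices to show that two trajectories $u,v$ from the same point $c$ agree near $0$; one then restarts at the last time up to which they agree. If $c\in S$, both are constant. Otherwise take $z,\delta,\kappa$ from Lemma~\ref{descent} and put $\sigma=\delta/(2M)$. By \eqref{cont}, the Lipschitz functions $\varphi=\|u-z\|^2$ and $\psi=\|v-z\|^2$ have derivatives at most $-2\kappa$ almost everywhere on $[0,\sigma]$. So they are bi-Lipschitz there, and $v(\sigma)\ne c$.

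Since $d(u,v)=0$, Lemma~\ref{match} gives $u([0,\tau])\subset v([0,\sigma])$ for some $\tau\in(0,\sigma)$. Hence $u=v\circ\alpha$ on $[0,\tau]$, where $\alpha=\psi^{-1}\circ\varphi$ is bi-Lipschitz and $\alpha(0)=0$. For almost every $t$, the inclusion \eqref{PDS} therefore holds both for $u$ at $t$ and for $v$ at $\alpha(t)$, and
\[
\dot u(t)=\dot\alpha(t)\,\dot v(\alpha(t))\ne0.
\]
As $F$ is single-valued, $\dot u(t)-\dot v(\alpha(t))$ is a difference of two elements of $N_K(u(t))$. By \eqref{orth} it is orthogonal to this cone, so it vanishes. Thus $\dot\alpha=1$ almost everywhere, and $u=v$ on $[0,\tau]$.

(iii) The semigroup law follows from (ii). Let $u$ be a trajectory. Let $Y^j$ be trajectories, or polygons whose sums of squared stepsizes tend to $0$, and suppose that $Y^j(0)\to u(0)$. We claim that $Y^j\to u$ uniformly on bounded intervals.

Suppose that the supremum $T$ of the times up to which this holds is finite. All curves are $M$-Lipschitz, so the convergence is uniform on $[0,T]$. Put $v=u(T+\cdot)$ and $W^j=Y^j(T_j+\cdot)$, where $T_j=T$ for a trajectory and $T_j$ is the last node not exceeding $T$ for a polygon. Then $T_j\to T$ and $W^j(0)\to v(0)$. By (i) or Theorem~\ref{comparison}, $d(v,W^j)\to0$.

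If $v$ is constant, this means that $W^j\to v$ uniformly. Otherwise Lemma~\ref{match} gives $\tau>0$ such that $\bigcup_jW^j([0,\tau])$ is totally bounded. Every subsequence of $\{W^j\}$ then has a further subsequence converging uniformly on $[0,\tau]$. By Lemma~\ref{closure} and Theorem~\ref{existence}, the limit extends to a trajectory from $v(0)$, so it equals $v$ by (ii). In both cases $Y^j\to u$ uniformly beyond $T$, which proves the claim.

The claim gives the continuity of $\Phi$. Applied to the stepsizes $\lambda_k=t/\max\{k,n\}$, it gives the product formula.
\end{proof}

For set-valued operators, uniqueness can hold only up to a change of time, as $F\equiv[1,2]$ on $\R$ shows. We next prove that condition \eqref{P} is necessary.

\begin{Theorem}\label{converse}
For a bounded demicontinuous operator $F\colon K\to H$, the following are equivalent:
\begin{itemize}
\item[(a)] $F$ satisfies \eqref{P};
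\item[(b)] a trajectory starts from every point of $K$, and any two trajectories satisfy \eqref{iso}.
\end{itemize}
If $K=H$, both are equivalent to the pseudomonotonicity of $F$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{generation} and Remark~\ref{scope}, only (b)$\implies$(a) remains. Let $x,y\in K$ and $e=y-x$, and suppose that $\ip{F(x)}{e}>0$. Take $s\in(0,\frac12)$ so small that $\ip{F(x+se)}{e}>0$, and let $u$ be a trajectory from $x+se$. By demicontinuity, $\ip{F(u(t))}{u(t)-x}>0$ on some interval $[0,t_0]$. By \eqref{cont}, $\|u(t)-x\|<s\|e\|$ for $0<t\le t_0$. Hence
\begin{equation}\label{away}
\ip{u(t)-u(0)}{e}<0,\quad 0<t\le t_0.
\end{equation}

Suppose that $F$ is not quasimonotone. Then $x,y$ can be chosen so that also $\ip{F(y)}{-e}>0$. For small $s$ and $t_0$, a trajectory $v$ from $y-se$ likewise satisfies $\ip{v(t)-v(0)}{e}>0$ on $(0,t_0]$. Since $v(0)-u(0)=(1-2s)e$, we obtain
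\[
\|v(t')-u(t)\|>\|v(0)-u(0)\|\quad\text{whenever }\max\{t,t'\}=t_0.
\]
These pairs $(t,t')$ form a compact set, and every matching meets it. This contradicts \eqref{iso}.

Suppose next that $y\in S$ is not a Minty solution. Then there is $x\in K$ with $\ip{F(x)}{y-x}>0$. By \eqref{away}, $\|u(t_0)-y\|>\|u(0)-y\|$. This contradicts \eqref{iso} for the trajectory $v\equiv y$.
\end{proof}

\begin{Remark}\label{local}
The bound $M$ may be replaced by local boundedness, which every demicontinuous operator has. Put
\[
a(x)=\sup\{r\in(0,1]:\|f\|\le1/r\text{ for all }f\in F(K\cap B(x,r))\}.
\]
This function is positive and $1$-Lipschitz, and $aF$ is regular. The operators $F$ and $aF$ have the same solutions and Minty solutions, and they are quasimonotone or pseudomonotone together. Since $N_K$ is a cone, the maximal trajectories of $F$ are the trajectories $u$ of $aF$ read in the time $\int_0^ta(u(s))\,ds$. A run for $F$ is a run for $aF$ with stepsizes $\lambda_k/a(x_k)\ge\lambda_k$ and the same $\eta_k$.

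Thus Theorems~\ref{existence}, \ref{comparison}, \ref{generation}(i)--(ii) and \ref{converse} remain true for maximal trajectories, which may now have a finite lifetime. Under \eqref{P} the lifetime is infinite if $S\ne\emptyset$ and $F$ is bounded on bounded sets, since the trajectories are then bounded.
\end{Remark}

\section{Rate of convergence and choice of stepsizes}

\subsection{Square-summable stepsizes}

Let $F$ be regular and satisfy \eqref{P}, and let $\lambda_k=k^{-p}$ with $p\in(\frac12,1]$. By Theorem~\ref{comparison}, for $n\ge2$ the polygon through $x_n,x_{n+1},\dots$ is within Fr\'echet distance
\[
\sqrt{2\eta_n}\le M\sqrt{\frac{2}{2p-1}}\,(n-1)^{\frac12-p}
\]
of every trajectory from $x_n$. For $p<1$, the same exponent appears in \cite[Theorem 5.2]{KK} for the distance to the solution of a strongly pseudomonotone VI. Here the VI need not be solvable. The next theorem shows that, for such stepsizes, convergence of the method is a property of the flow alone.

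\begin{Theorem}\label{equiv}
Let $F$ be regular and satisfy \eqref{P}. Fix a positive sequence $\{\mu_k\}$ with $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$. The following are equivalent, where convergence is understood either always in norm or always weakly:
\begin{itemize}
\item[(a)] every trajectory converges as $t\to\infty$;
\item[(b)] every run with $\eta_1<\infty$ converges;
\item[(c)] every run whose stepsizes form a tail of $\{\mu_k\}$ converges.
\end{itemize}
In that case the limit $Q(c)$ of a trajectory depends only on its initial point $c$, and $Q$ is nonexpansive. Every run in {\rm(b)} satisfies $\|\lim_kx_k-Q(x_n)\|\le\sqrt{2\eta_n}$ for all $n$.
\end{Theorem}

\begin{proof}
Let $d(v,w)<\varepsilon$. If $w(t)\to q$ in norm, then $\limsup_t\|v(t)-q\|\le\varepsilon$. If $w(t)\rightharpoonup q$, then $v$ is bounded and its weak cluster points are within $\varepsilon$ of $q$. Hence a curve converges if, for each $\varepsilon>0$, one of its tails is within $\varepsilon$ of a convergent curve. Also, the limits of two convergent curves differ by at most their Fr\'echet distance.

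By Theorem~\ref{comparison}, the tail of a polygon from $x_n$ is within $\sqrt{2\eta_n}$ of a trajectory from $x_n$. This gives (a)$\implies$(b) and the last estimate. The implication (b)$\implies$(c) is clear. A trajectory $u$ is within $M(2\sum_{k\ge n}\mu_k^2)^{1/2}$ of a polygon from $u(0)$ with stepsizes $\mu_n,\mu_{n+1},\dots$, which gives (c)$\implies$(a). The assertions on $Q$ follow from \eqref{iso}.
\end{proof}

\subsection{Bounded stepsizes}

With a constant stepsize, the GPM may fail to converge for a strongly monotone operator that is not Lipschitz continuous \cite[Example 4.2]{KK}. It nevertheless follows the flow for all time.

\begin{Theorem}\label{strong}
Let $F$ be regular and strongly pseudomonotone with modulus $\gamma$. Let $X$ be the polygon of a run with $\lambda_k\le\lambda$ for all $k$, and let $u$ be a trajectory from $x_1$. Then
\[
d(u,X)\le M\sqrt{2\lambda/\gamma}+2M\lambda.
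\]
\end{Theorem}

\begin{proof}
Let $f\in F(x)$ and $g\in F(y)$. A value of $F$ at $\frac12(x+y)$ has a non-negative product with $x-y$ or with $y-x$. Strong pseudomonotonicity then gives
\begin{equation}\label{half}
\max\{\ip{f}{x-y},\ip{g}{y-x}\}\ge\tfrac\gamma2\|x-y\|^2.
\end{equation}
Put $\rho=M\sqrt{2\lambda/\gamma}$. Start from $(t,k)=(0,1)$, write $D=\|u(t)-x_k\|$, and repeat the following moves.
\begin{enumerate}
\item If $D\le\rho$, increase $t$ by $\lambda$ and $k$ by one. The distance stays at most $\rho+2M\lambda$.
\item If $D>\rho$ and $\ip{f_k}{x_k-u(t)}\ge\frac\gamma2D^2$, increase $k$ by one. By \eqref{disc}, $D^2$ decreases by at least $\lambda_k(\gamma\rho^2-\lambda M^2)=\lambda_k\lambda M^2$.
\item Otherwise increase $t$ until move 1 or move 2 applies. By \eqref{half} and \eqref{cont}, $D^2$ decreases meanwhile at a rate of at least $\gamma\rho^2$, so this takes finite time.
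\end{enumerate}
The distance never exceeds $\rho+2M\lambda$, and $k\to\infty$. Since $\sum\lambda_k=\infty$, move 1 occurs infinitely often, so $t\to\infty$ as well. The motion is therefore a matching.
\end{proof}

\section{Examples and comparison with related works}

Let $J$ be the rotation of $\R^2$ by a right angle. The first example shows that \eqref{bound} cannot be improved.

\begin{Example}
Let $K=\R^2$ and $F(x)=Jx/\|x\|$ for $x\ne0$, and let $F(0)$ be the closed unit disc. This operator is regular and satisfies \eqref{P}, with $S=\{0\}$. A run from $x_1\ne0$ satisfies $\|x_{k+1}\|^2=\|x_k\|^2+\lambda_k^2$. Hence \eqref{bound} is an equality for $u\equiv0$, whatever the stepsizes. If $\sum\lambda_k^2=\infty$, the run is unbounded, although all trajectories are bounded. Equality also holds for the single-valued operator $J$ on a disc, provided that the run stays in the interior.
\end{Example}

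The next example shows that neither the second part of \eqref{P} nor the change of time can be omitted.

\begin{Example}
The operator $F(x)=\sqrt{|x|}$ on $K=[-1,1]$ is continuous and quasimonotone. Both $u\equiv0$ and $v(t)=-\min\{t^2/4,1\}$ are trajectories from $0$.

The operator $F(x)=(1+\|x\|)Jx$ on the closed unit disc is Lipschitz continuous and pseudomonotone. It rotates different circles at different angular speeds. So there are trajectories with $\|u(0)-v(0)\|$ arbitrarily small and $\sup_t\|u(t)-v(t)\|$ arbitrarily close to $2$.
\end{Example}

One might hope to deduce Theorem~\ref{generation} from the monotone theory by rescaling $F$. The last example, in the spirit of the non-concavifiable preferences discussed in \cite{Kannai}, shows that this is impossible in general.

\begin{Example}
Let $K=\R\times[-1,1]$ and $t_j=-2^{-j}$ for $j\ge0$. Let $\varphi\colon\R\to\R$ be continuous, with slope $(-1)^j/2$ on $[t_j,t_{j+1}]$ and slope $0$ outside $[-1,0]$. The map $p(t,s)=(t+s\varphi(t),s)$ is a homeomorphism of $K$. Define
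\[
F(p(t,s))=(1,-\varphi(t)).
\]
Let $x=p(t,s)$ and $y=p(t',s')$, and write $\varphi(t')-\varphi(t)=\ell(t'-t)$ with $|\ell|\le\frac12$. Then
\[
\ip{F(x)}{y-x}=(t'-t)(1+\ell s'),\qquad\ip{F(y)}{y-x}=(t'-t)(1+\ell s).
\]
So $F$ is pseudomonotone, bounded and continuous. Suppose that $aF$ is monotone for some function $a>0$. Then $a(y)(1+\ell s)\ge a(x)(1+\ell s')$ whenever $t<t'$. For $y_j=p(t_j,(-1)^{j+1})$ this gives $a(y_{j+1})\ge3a(y_j)$. It also gives $a(p(1,0))\ge\frac23a(y_j)$ for all $j$, a contradiction.
\end{Example}

Table~\ref{table} compares the hypotheses of Theorem~\ref{generation} with those of earlier results on \eqref{PDS}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
&Space&Operator&Conclusion\\\hline
\cite{Komura,Kato,Brezis}&Hilbert&$F+N_K$ maximal monotone&existence, uniqueness, nonexpansive flow\\\hline
\cite{Henry,AC}&$\R^n$&continuous&local existence\\\hline
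\cite{DN,HBD}&$\R^n$&Lipschitz&existence, uniqueness\\\hline
\cite{CJ}&Hilbert&Lipschitz&existence, uniqueness\\\hline
Theorem~\ref{generation}&Hilbert&pseudomonotone,&existence, uniqueness,\\
&&bounded, demicontinuous&flow nonexpansive up to change of time\\\hline
\end{tabular}
\caption{\small Results on the projected dynamical system.}\label{table}
\end{table}

Three earlier lines of work are close to our method.
\begin{enumerate}
\item {\it Monotone operators.} The comparison of two discrete schemes on a grid of indices goes back to Crandall and Liggett \cite{CL} and Kobayashi \cite{Kobayashi}. Proving uniqueness by comparison with a scheme is due to B\'enilan \cite{Benilan}. For monotone analogues of Theorem~\ref{equiv}, see \cite{PS}. Those arguments combine the inequalities at two points, which requires monotonicity. We use one inequality at a time along a staircase, as in the computation of Fr\'echet distances \cite{AG}.

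\item {\it Quasiconvex functions.} Two descent curves of such a function can be matched by its values. They then solve a sweeping process, for which Moreau \cite{Moreau} proved that distances do not increase; see also \cite{LMV}. A pseudomonotone operator need not have a potential, and our matching depends on the pair of curves.

\item {\it Smooth operators.} A $C^1$ quasimonotone operator on $\R^n$ satisfies $\ip{F'(x)h}{h}\ge0$ for $h\perp F(x)$ \cite{KSC}. Conditions on the Jacobian transverse to the flow underlie the orbital stability theorems of Borg \cite{Borg} and of Hartman and Olech \cite{HO}. Identity \eqref{iso} is a global form of this principle, which needs no derivative and allows constraints and rest points.
\end{enumerate}

\section{Concluding remarks}

We have shown that pseudomonotonicity can replace Lipschitz continuity in the theory of projected dynamical systems on Hilbert space. The flow is nonexpansive up to a change of time, this property characterizes condition \eqref{P}, and the GPM follows the flow over an infinite horizon with a sharp error bound. The following questions are left open.
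\begin{enumerate}
\item Our generators have the form $F+N_K$ with $F$ locally bounded, whereas K\=omura's theorem covers all maximal monotone operators. Is there a generation theorem for pseudomonotone operators that are nowhere locally bounded, and does every semigroup satisfying \eqref{iso} have such a generator?

\item Kha and Khanh \cite{KK} ask about the extragradient method with variable stepsizes. That method evaluates $F$ away from the current iterate, so the proof of Theorem~\ref{comparison} does not apply to it. Does it satisfy a bound like \eqref{bound}?
\end{enumerate}

\end{document}
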